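# A Short Soundness Proof for Core Duet with Four Rules Repaired

Claude

*Autonomous unpublished manuscript*

## Abstract

Duet is a higher-order language whose types assign an $(\epsilon,\delta)$-differential privacy cost to each input of a program. Its soundness proof is an induction that imports three results: the Gaussian mechanism, sequential composition and advanced composition.

We give a short proof that imports none of them. Both composition theorems come from one inequality, proved by cutting a test function at a threshold. The argument handles continuous noise, higher-order functions and boxes.

The soundness theorem is false as printed. Four core rules each admit a counterexample, so we repair them. The Gaussian rule and the loop rule receive bounds on their parameters, the modulus becomes infinitely sensitive, and a variable passed in several arguments of one call pays a group-privacy cost. We prove soundness for the whole core calculus with these repairs, reading privacy over events and zero cost as independence.

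## 1 Introduction

A type system for differential privacy replaces a proof for each program by a single proof of soundness. Every guarantee issued by the typechecker depends on that proof, so it should be short enough to check completely.

Duet, due to Near et al. [17], combines a *sensitivity language* with a *privacy language*. Its main theorem [17, Theorem 3.1] says that a well-typed term of the core calculus has the sensitivity, or the privacy cost, that its context records for each variable. The difficult cases are delegated to Dwork and Roth [10]. The most difficult is the loop rule, which needs advanced composition.

We prove the theorem from the definition of privacy, after repairing four rules that make it false. Our one external tool is a standard model of higher-order probability, which says nothing about privacy.

The idea is to follow the probability of an output event backwards through the program. Let $g$ and $k$ be that probability in two neighboring runs, as functions of the current state. We maintain bounds
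$$g\le e^t k+D(t)\qquad\text{for all real }t.$$
One more $(\epsilon,\delta)$-private step replaces $D(t)$ by
$$\delta+\frac{e^\epsilon D(t-\epsilon)+D(t+\epsilon)}{e^\epsilon+1}.$$
Proving this takes one use of the privacy inequality in each direction. The averaging multiplies an exponential $e^{-\lambda t}$ by a constant, and advanced composition follows.

**Contributions.**

- We prove the one-step inequality directly (Lemma A.1) and derive sequential and advanced composition from it.
- We show that Duet's rules Mod-DS, Gauss, Loop and $\multimap^*$-E are unsound as printed (Section 3.1).
- We prove soundness for the repaired core calculus, including every case (Theorem 3.1). Our model treats boxes as functions. For well-scoped programs with numeric inputs and output, we show that erasing boxes gives the same result.

## 2 Preliminaries

### 2.1 Background: Differential Privacy

A *cost* $p$ is a pair $(\epsilon,\delta)$ of non-negative reals, or $\infty$. Costs add componentwise, and $0$ stands for $(0,0)$. For probability measures, write $\mu\preceq_{\epsilon,\delta}\nu$ when
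$$\mu(S)\le e^\epsilon\nu(S)+\delta\quad\text{for every measurable }S.$$
The relation $\preceq_\infty$ always holds, and $\preceq_0$ is equality. Write $\mu\approx_p\nu$ when $\preceq_p$ holds in both directions.

**Test functions.** Let $\mu(h)=\int h\,d\mu$. Integrating the definition over the level sets $\{h>u\}$, for $0\le u\le c$, gives
$$\mu\preceq_{\epsilon,\delta}\nu\ \text{ and }\ 0\le h\le c\quad\Longrightarrow\quad\mu(h)\le e^\epsilon\nu(h)+c\delta.\tag{1}$$

**Group privacy.** Define the associative operation $(\epsilon,\delta)\oplus(\epsilon',\delta')=(\epsilon+\epsilon',\ \delta+e^\epsilon\delta')$, with $\infty$ absorbing. Substituting one inequality into another gives
$$\mu\preceq_p\nu\preceq_q\rho\quad\Longrightarrow\quad\mu\preceq_{p\oplus q}\rho.\tag{2}$$

**Higher-order probability.** By *space* and *map* we mean quasi-Borel space and morphism. We use the following facts from Heunen et al. [12, Sections III–V].

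- Spaces and maps form a cartesian closed category, and each space carries a $\sigma$-algebra.
- There is a strong monad $\mathcal D$. Elements of $\mathcal DX$ are probability measures on $X$, and maps $X\to\mathcal DY$ are probability kernels. The unit is the point mass. Bind is integration: $(\mu\mathbin{>\!\!>\!\!=}K)(h)=\mu(Kh)$, where $(Kh)(z)=K(z)(h)$.
- Between standard Borel spaces, all Borel functions and all probability kernels are maps.

Directly from the definition, a subset of a space is a space, and a map whose image lies in the subset is a map into it.

### 2.2 Related Work

**Linear Type Systems.** The metric interpretation of sensitivity, and our cases for ordinary functions, come from Reed and Pierce [18] and Azevedo de Amorim et al. [2]. The model of privacy functions and the outline of our induction are those of Near et al. [17]. Duet's successor Jazz [21] has a richer type system, proved sound by a step-indexed logical relation over discrete distributions. Reading a box as a function of its context is the idea of contextual modal type theory [16]. Aguirre et al. [1] have used quasi-Borel spaces for privacy.

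**Composition Theorems.** Dwork, Rothblum and Vadhan [11] proved advanced composition by martingale concentration. Kairouz, Oh and Viswanath [13] showed that randomized response is the worst case, and Murtagh and Vadhan [15] gave an explicit simulation. Lemma A.1 is a dual form of that fact, with $\delta$ charged additively. Our contribution is its direct proof.

The simplest earlier route we know is that of Bun and Steinke [6, 20], which splits off the $\delta$ part of each distribution and then bounds moments. Our constant $M$ is the moment of randomized response that underlies their bound. Tracking all $t$ at once is the viewpoint of privacy profiles [3, 23] and trade-off functions [8]. Sato [19] treats sequential composition through test functions. Lyu [14] runs a backward induction on test functions for Rényi privacy, but uses a decomposition for $(\epsilon,\delta)$-privacy.

**The Gaussian Mechanism.** The mechanism goes back to Dwork et al. [9]. Our calculation is the usual moment bound [6], with a weakened form of the conversion of Canonne, Kamath and Steinke [7]. The failure of the classical calibration for large $\epsilon$ is known [4, 22].

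### 2.3 Our Approach

The saving is in the probabilistic core, which dominates the original proof once its citations are unfolded.

| Proof of advanced composition | Treatment of $\delta$ | Remaining work |
|---|---|---|
| [10, 11], used by Duet | construct nearby purely private distributions | bound the expected privacy loss, then apply Azuma's inequality |
| [13, 15] | simulate from four-outcome randomized response | lift the simulation to adaptive runs, then bound a binomial tail |
| [6, 20] | decompose each pair of distributions | bound and compose moments of the privacy loss, then convert back |
| This paper | apply (1) twice | one induction and a bound on $\cosh$ |

Our composition proofs use no densities, auxiliary distributions or transcripts. They therefore apply unchanged when the loop state is a function, and no decomposition has to be chosen measurably in the state.

Our scope is the core $(\epsilon,\delta)$ calculus of [17, Section 3]. We do not treat the larger language in that paper's appendix, or its separate theorems for Rényi and concentrated privacy.

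## 3 Duet: The Repaired Core

### 3.1 Design Challenges

The term $\mathtt{gauss}[r,\epsilon,\delta]\{e\}$ adds normal noise of variance
$$\sigma^2=2r^2\ln(1.25/\delta)/\epsilon^2\tag{3}$$
to an $r$-sensitive expression $e$. The four rules at issue in [17, Figure 4] are these.

- Mod-DS makes $y\bmod r$ an $r$-sensitive function of $y$.
- Gauss charges $(\epsilon,\delta)$ for every $\epsilon$.
- Loop charges $(2\epsilon\sqrt{2n\ln(1/\delta')},\ n\delta+\delta')$ for any number $n$ of $(\epsilon,\delta)$-private iterations.
- $\multimap^*$-E adds the costs of all arguments in which a variable occurs.

One test refutes all four. Take two normal distributions of equal variance whose means are $m$ standard deviations apart. The half-line above the larger mean has probability $1/2$ under one and at most $e^{-m^2/2}$ under the other. Since $e^{-3/2}<1/4$, the relation $\approx_{\epsilon,\delta}$ fails whenever
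$$\delta\le1/4\quad\text{and}\quad m^2\ge2\epsilon+3.\tag{4}$$

Fix $\delta_0=10^{-7}$, so that (3) gives $\sigma^2<33r^2/\epsilon^2$. Let
$$f=p\lambda(y_1,\dots,y_{100})\Rightarrow\mathtt{gauss}[1,1,\delta_0]\{y_1+\dots+y_{100}\}.$$
Run each program below at $x=99$ and at $x=100$.

| Rule | Program | Derived cost of $x$ | $m^2$ exceeds |
|---|---|---|---|
| Mod-DS | $\mathtt{gauss}[0.01,1,\delta_0]\{\mathtt{let}\ y=x\cdot0.01\ \mathtt{in}\ y\bmod1\}$ | $(1,\delta_0)$ | $290$ |
| Gauss | $\mathtt{gauss}[1,100,\delta_0]\{x\}$ | $(100,\delta_0)$ | $300$ |
| Loop | $\mathtt{loop}[0.1]\ 10^6\ \mathtt{on}\ 0\ \{i,z\Rightarrow\mathtt{gauss}[1,1,\delta_0]\{z+x\}\}$ | $(4291.9\ldots,\ 0.2)$ | $30000$ |
| $\multimap^*$-E | $f(x,\dots,x)$ | $(100,100\delta_0)$ | $300$ |

Every row satisfies (4). Apart from the rule it names, each row uses only rule instances that we keep. Hence none of the four repairs below can be omitted, although we do not claim that they are the weakest possible.

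Three of the repairs reflect restrictions already implicit in the original argument. The Gaussian theorem it cites assumes $\epsilon<1$. Its background section states advanced composition only for a total $\epsilon$ below $1$. Its proof for application charges each variable for a single argument.

### 3.2 Syntax & Typing Conventions

The types are
$$\tau::=\mathbb N\mid\mathbb R\mid\mathbb N[n]\mid\mathbb R^+[r]\mid\tau\multimap_s\tau\mid(\tau_1@p_1,\dots,\tau_n@p_n)\multimap^*\tau\mid\mathtt{box}[\Gamma]\,\tau.$$
The first four are *numeric*. Sensitivities $s$ and distances lie in $[0,\infty]$, with $0\cdot\infty=\infty\cdot0=0$.

A context $\Gamma$ gives each variable $x$ in scope a type $\tau_x$ and an annotation $\Gamma(x)$. The annotation is a sensitivity in judgments $\vdash$ and a cost in judgments $\vdash_{\mathsf P}$. Omitted variables have annotation $0$. Sums, scaling and order are pointwise. The *truncation* $\rceil\Gamma\lceil^{a}$ replaces every nonzero annotation by $a$.

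An *environment* $\gamma$ assigns each variable $x$ an element of $[\![\tau_x]\!]$. Consider a map $F$ on environments, and all pairs $\gamma,\gamma'$ that differ only at $x$. Put $d=|\gamma(x)-\gamma'(x)|$.

- $F$ is *$s$-sensitive in $x$* if always $|F\gamma-F\gamma'|\le sd$.
- $F$ is *$p$-private in $x$* if $F\gamma\preceq_pF\gamma'$ whenever $d\le1$ or $p=0$.

Exchanging $\gamma$ and $\gamma'$ turns $\preceq_p$ into $\approx_p$. The same definitions apply to the arguments of a function.

The second definition fixes two conventions. It uses events, as in [17, Section 2.1], because the single-outcome inequality displayed in [17, Section 3.6] holds trivially for continuous noise. It also reads cost $0$ as independence, as the original proof does.

Each type denotes a space with a metric:

- Numeric types denote $\mathbb N$, $\mathbb R$, $\{n\}$ and $\{r\}$, with the usual distance.
- $\tau_1\multimap_s\tau_2$ denotes the $s$-sensitive maps, with the supremum metric.
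- $(\tau_1@p_1,\dots,\tau_n@p_n)\multimap^*\tau$ denotes the maps $\prod_i[\![\tau_i]\!]\to\mathcal D[\![\tau]\!]$ that are $p_i$-private in argument $i$ for each $i$. Any metric on this set will do.
- Let $\vec x$ list the variables with $\Gamma(x)\ne0$. Then $\mathtt{box}[\Gamma]\,\tau$ denotes the maps from values of $\vec x$ to $[\![\tau]\!]$ that are $\Gamma(x)$-sensitive in each $x$, with the supremum metric.

### 3.3 Sensitivity Language

The last column gives the denotation at $\gamma$. In that column, a bare subterm $e$ abbreviates $[\![e]\!]\gamma$.

| Rule | Premises | Conclusion | Denotation |
|---|---|---|---|
| Var | | $x:_1\tau\vdash x:\tau$ | $\gamma(x)$ |
| Sub | $\Gamma\vdash e:\tau$ and $\Gamma\le\Gamma'$ | $\Gamma'\vdash e:\tau$ | $e$ |
| Op | $\Gamma_i\vdash e_i:\tau_i$ | $\sum_is_i\Gamma_i\vdash o(\vec e):\tau$ | $o(\vec e)$ |
| Let | $\Gamma_1\vdash e_1:\tau_1$ and $\Gamma_2,y:_s\tau_1\vdash e_2:\tau_2$ | $s\Gamma_1+\Gamma_2\vdash\mathtt{let}\ y=e_1\ \mathtt{in}\ e_2:\tau_2$ | $[\![e_2]\!]\gamma[y\mapsto e_1]$ |
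| $\multimap$-I | $\Gamma,y:_s\tau_1\vdash e:\tau_2$ | $\Gamma\vdash\lambda y\Rightarrow e:\tau_1\multimap_s\tau_2$ | $a\mapsto[\![e]\!]\gamma[y\mapsto a]$ |
| $\multimap$-E | $\Gamma_1\vdash e_1:\tau_1\multimap_s\tau_2$ and $\Gamma_2\vdash e_2:\tau_1$ | $\Gamma_1+s\Gamma_2\vdash e_1\,e_2:\tau_2$ | $e_1(e_2)$ |
| $\multimap^*$-I | $\Gamma,(y_i:_{p_i}\tau_i)_i\vdash_{\mathsf P}e:\tau$ | $\rceil\Gamma\lceil^\infty\vdash p\lambda\vec y\Rightarrow e:(\tau_i@p_i)_i\multimap^*\tau$ | $\vec a\mapsto[\![e]\!]\gamma[\vec y\mapsto\vec a]$ |
| Box-I | $\Gamma\vdash e:\tau$ | $0\vdash\mathtt{box}\ e:\mathtt{box}[\Gamma]\,\tau$ | $\vec a\mapsto[\![e]\!]\gamma[\vec x\mapsto\vec a]$ |
| Box-E | $\Gamma_1\vdash e:\mathtt{box}[\Gamma]\,\tau$ | $\Gamma_1+\Gamma\vdash\mathtt{unbox}\ e:\tau$ | $e(\gamma(\vec x))$ |

In Op, $o$ is any Borel function between numeric types that is $s_i$-sensitive in argument $i$. This one rule contains Duet's literals and arithmetic:

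- Literals have no arguments, and arguments of singleton type have sensitivity $0$.
- Addition, subtraction and $\mathtt{real}$ have sensitivity $1$ in each argument.
- Multiplication by a static $r$ has sensitivity $r$.
- Every function is $\infty$-sensitive. This covers general products, reciprocals and the modulus, with any fixed value for division by zero.

**Repair 1.** The modulus is $\infty$-sensitive in its dynamic arguments.

### 3.4 Privacy Language

Parameters of singleton type cannot vary, so we write them as constants. We omit the variable lists of $\mathtt{gauss}$ and $\mathtt{loop}$, which only restrict the support of the context $\Delta$ below.

| Rule | Premises | Conclusion |
|---|---|---|
| Return | $\Gamma\vdash e:\tau$ | $\rceil\Gamma\lceil^\infty\vdash_{\mathsf P}\mathtt{return}\ e:\tau$ |
| Bind | $\Gamma_1\vdash_{\mathsf P}e_1:\tau_1$ and $\Gamma_2,y:_\infty\tau_1\vdash_{\mathsf P}e_2:\tau_2$ | $\Gamma_1+\Gamma_2\vdash_{\mathsf P}y\leftarrow e_1;e_2:\tau_2$ |
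| $\multimap^*$-E | $\Gamma\vdash e:(\tau_i@p_i)_i\multimap^*\tau$ and $\rceil\Gamma_i\lceil^1\vdash e_i:\tau_i$ | $\rceil\Gamma\lceil^\infty+\bigoplus_i\rceil\Gamma_i\lceil^{p_i}\vdash_{\mathsf P}e(\vec e):\tau$ |
| Gauss | $\Gamma+\rceil\Delta\lceil^r\vdash e:\mathbb R$ | $\rceil\Gamma\lceil^\infty+\rceil\Delta\lceil^{\epsilon,\delta}\vdash_{\mathsf P}\mathtt{gauss}[r,\epsilon,\delta]\{e\}:\mathbb R$ |
| Loop | $\Gamma_1\vdash e_1:\tau$ and $\Gamma_2+\rceil\Delta\lceil^{\epsilon,\delta},i:_\infty\mathbb N,z:_\infty\tau\vdash_{\mathsf P}e_2:\tau$ | $\rceil\Gamma_1\lceil^\infty+\rceil\Gamma_2\lceil^\infty+\rceil\Delta\lceil^{\epsilon',n\delta+\delta'}\vdash_{\mathsf P}\mathtt{loop}[\delta']\ n\ \mathtt{on}\ e_1\ \{i,z\Rightarrow e_2\}:\tau$ |

Here $\epsilon'=2\epsilon\sqrt{2n\ln(1/\delta')}$, as in the original. The five forms denote, in order:

- the point mass at $e$;
- monadic bind;
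- function application;
- the distribution $\mathcal N(e,\sigma^2)$, with $\sigma^2$ from (3);
- $n$ successive binds of the body, one for each index $i$, starting from the state $e_1$.

**Repair 2.** Gauss requires $0<\epsilon\le1$ and $0<\delta\le1$.

**Repair 3.** Loop requires $0<\delta'\le1$ and $n\epsilon^2\le8\ln(1/\delta')$. The latter holds whenever $\epsilon'\le1$ and $\delta'\le e^{-1/8}\approx0.88$.

**Repair 4.** Application combines the costs of its arguments with $\oplus$, from left to right, in place of $+$. A variable's cost is unchanged if it occurs in only one argument, or if all the $\delta$'s involved are zero.

### 3.5 Metatheory

**Theorem 3.1 (Soundness).** *In core Duet with Repairs 1–4 and the conventions of Section 3.2:*

1. *If $\Gamma\vdash_{\mathsf P}e:\tau$, then $[\![e]\!]$ is a map from environments to $\mathcal D[\![\tau]\!]$ that is $\Gamma(x)$-private in every variable $x$.*
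2. *If $\Gamma\vdash e:\tau$, then $[\![e]\!]$ is a map from environments to $[\![\tau]\!]$, and for all $\gamma,\gamma'$,*
$$\big|[\![e]\!]\gamma-[\![e]\!]\gamma'\big|\le\sum_x\Gamma(x)\,|\gamma(x)-\gamma'(x)|.$$

In particular, a well-typed privacy lambda is differentially private in each argument at the cost shown in its type.

Near et al. intend boxes to do nothing at run time. Call a derivation *well-scoped* if bound variables are fresh, the type of each variable mentions only earlier variables, and the type of each term mentions only variables in scope.

**Proposition 3.2 (Erasure).** *Suppose that a term has a well-scoped derivation whose input variables and result have numeric types. Then its denotation equals that of the simply typed program obtained by deleting all annotations and every $\mathtt{box}$ and $\mathtt{unbox}$.*

Appendix A establishes the probabilistic facts, and Appendix B proves both statements.

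## 4 Language Tools for Machine Learning

The proof of Theorem 3.1 uses little about the primitives. One may add base types, such as matrices under any of Duet's metrics. One may also add, as an instance of Op, any map that has its declared sensitivities.

Likewise, the Gauss case uses only that inputs at distance at most $r$ give outputs related by $\preceq_p$, for a fixed $p\ne0$. It therefore covers Laplace noise of scale $r/\epsilon$, whose density ratio is at most $e^\epsilon$. It also covers $\mathtt{mgauss}$ under Repair 2, because Theorem A.2 holds in every dimension and Duet's $L2$ matrix metric dominates the Euclidean one.

The declared sensitivities of a library still need checking. For example, the appendix of [17] makes the equality test on reals $1$-sensitive, although it is discontinuous.

## 5 Conclusion

Core Duet is sound once four of its rules are repaired. Beyond a routine induction, the proof consists of one Gaussian integral and one inequality about test functions. That inequality accounts for both sequencing and iteration.

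## A Theorems & Lemmas

**Lemma A.1 (One step).** *Let $\mu\approx_{\epsilon,\delta}\nu$. Let $g,k$ be bounded measurable functions with $0\le g\le1$, and let $a,b\in\mathbb R$. If*
$$g\le e^{-\epsilon}k+a\qquad\text{and}\qquad g\le e^{\epsilon}k+b,$$
*then*
$$\mu(g)\le\nu(k)+\delta+\frac{e^\epsilon a+b}{e^\epsilon+1}.$$

*Proof.* The hypotheses say that $k\ge\varphi\circ g$, where
$$\varphi(y)=\max\{e^\epsilon(y-a),\ e^{-\epsilon}(y-b)\}.$$
On $[0,1]$, the function $\varphi$ has slope $e^{-\epsilon}$ up to some point $c\in[0,1]$, possibly an endpoint, and slope $e^\epsilon$ afterwards. Write $u_+=\max\{u,0\}$. Apply (1) to $(g-c)_+\le1-c$, and with $\mu,\nu$ exchanged to $(c-g)_+\le c$:
$$\begin{aligned}
\nu(k)&\ge\varphi(c)+e^\epsilon\,\nu\big((g-c)_+\big)-e^{-\epsilon}\,\nu\big((c-g)_+\big)\\
&\ge\varphi(c)+\mu\big((g-c)_+\big)-(1-c)\delta-\mu\big((c-g)_+\big)-c\delta\\
&=\mu(g)-\delta+\varphi(c)-c.
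\end{aligned}$$
A maximum is at least any weighted average. Weighting the two terms of $\varphi(c)$ in the ratio $1:e^\epsilon$ gives $\varphi(c)\ge c-(e^\epsilon a+b)/(e^\epsilon+1)$. ∎

**Theorem A.2 (Gaussian mechanism).** *Let $0<\epsilon,\delta\le1$ and $\|u-u'\|_2\le r$, and define $\sigma^2$ by (3). Then $\mathcal N(u,\sigma^2I)\preceq_{\epsilon,\delta}\mathcal N(u',\sigma^2I)$.*

*Proof.* Call the two measures $\mu$ and $\nu$. They coincide if $r=0$. Otherwise let $W$ be the ratio of the density of $\mu$ to that of $\nu$. Put $\ell=\ln(1.25/\delta)$ and $\lambda=2\ell/\epsilon$, so that $\lambda\ge2\ln1.25>0.4$. Completing the square gives
$$\nu(W^{\lambda+1})=\exp\frac{\lambda(\lambda+1)\|u-u'\|_2^2}{2\sigma^2}\le\exp\frac{\lambda(\lambda+1)\epsilon^2}{4\ell}=e^{\ell+\epsilon/2}.$$
Bernoulli's inequality implies $w-1\le w^{\lambda+1}/(\lambda+1)$ for $w\ge0$. Taking $w=e^{-\epsilon}W$, we obtain
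$$\mu(S)-e^\epsilon\nu(S)=\int_S(W-e^\epsilon)\,d\nu\le\frac{e^{-\lambda\epsilon}\,e^{\ell+\epsilon/2}}{\lambda+1}\le\frac{\delta}{1.25}\cdot\frac{\sqrt e}{1.4}<\delta.\qquad∎$$

**Theorem A.3 (Advanced composition).** *Let $K_i,L_i:X\to\mathcal DX$, for $1\le i\le n$, satisfy $K_i(z)\approx_{\epsilon,\delta}L_i(z)$ for all $z$. Let $\mu$ and $\nu$ result from running $K_1,\dots,K_n$ and $L_1,\dots,L_n$ from a common initial state. If $0<\delta'\le1$ and $n\epsilon^2\le8\ln(1/\delta')$, then*
$$\mu\preceq_{\epsilon',\,n\delta+\delta'}\nu,\qquad\text{where }\epsilon'=2\epsilon\sqrt{2n\ln(1/\delta')}.$$

*Proof.* Fix an event $S$. Put $g_0=k_0=1_S$, $g_{j+1}=K_{n-j}g_j$ and $k_{j+1}=L_{n-j}k_j$. These functions take values in $[0,1]$. At the initial state, $g_n$ and $k_n$ equal $\mu(S)$ and $\nu(S)$. For $\lambda>0$ let
$$M=\frac{e^{(\lambda+1)\epsilon}+e^{-\lambda\epsilon}}{e^\epsilon+1}=\frac{\cosh((\lambda+\frac12)\epsilon)}{\cosh(\epsilon/2)}.$$
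We claim that
$$g_j\le e^tk_j+j\delta+M^je^{-\lambda t}\qquad\text{for all }t\in\mathbb R.\tag{5}$$
For $j=0$ this holds because $e^t\ge1$ or $e^{-\lambda t}\ge1$. Given (5) for $j$, its instances at $t-\epsilon$ and $t+\epsilon$ are the hypotheses of Lemma A.1, with
$$g=g_j,\quad k=e^tk_j,\quad a=j\delta+M^je^{-\lambda(t-\epsilon)},\quad b=j\delta+M^je^{-\lambda(t+\epsilon)}.$$
The lemma, applied to $K_{n-j}(z)$ and $L_{n-j}(z)$ for each $z$, gives (5) for $j+1$.

It remains to choose $t$ and $\lambda$. Put $v=n\epsilon^2$ and $\ell=\ln(1/\delta')$. If $v=0$, then $M^n=1$ and $\epsilon'=0$. In that case fix $t>0$, let $\lambda\to\infty$, and then let $t\to0$.

Otherwise take $t=\epsilon'=2\sqrt{2v\ell}$ and $\lambda=\sqrt{2\ell/v}$. Since $\tanh u\le u$ for $u\ge0$,
$$\ln M=\int_{\epsilon/2}^{(\lambda+1/2)\epsilon}\tanh u\,du\le\frac{\lambda(\lambda+1)\epsilon^2}{2}.$$
Using $v\le8\ell$, we conclude that
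$$\ln(M^ne^{-\lambda t})\le\ell+\sqrt{v\ell/2}-4\ell\le-\ell.$$
So the last term of (5), for $j=n$, is at most $\delta'$. ∎

**Theorem A.4 (Sequential composition).** *If $\mu\approx_{\epsilon_1,\delta_1}\nu$ and $K(z)\preceq_{\epsilon_2,\delta_2}L(z)$ for all $z$, then*
$$(\mu\mathbin{>\!\!>\!\!=}K)\preceq_{\epsilon_1+\epsilon_2,\,\delta_1+\delta_2}(\nu\mathbin{>\!\!>\!\!=}L).$$

*Proof.* Apply Lemma A.1 with $g=K1_S$, $k=e^{\epsilon_1+\epsilon_2}L1_S$ and $a=b=\delta_2$. ∎

## B Proofs

### Proof of Theorem 3.1

Changing one variable at a time shows that the bound in part 2 is equivalent to $\Gamma(x)$-sensitivity in each $x$. We prove that form, together with part 1, by mutual induction on derivations.

Every denotation is assembled from Borel functions, the Gaussian kernel, the cartesian closed structure and the monad, so it is a map. The three introduction rules must also produce functions with the sensitivities or costs stated in their types. This is exactly the induction hypothesis (IH) for the abstracted variables.

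Now fix environments $\gamma\ne\gamma'$ that differ only at $x$, by a distance $d>0$. In a privacy case we may assume that $d\le1$ or that the conclusion gives $x$ cost $0$. Primes mark values computed in $\gamma'$. We use two observations throughout.

- If a premise annotates $x$ with $0$, then by IH its denotation is the same in both runs, for any common values of the bound variables.
- If the conclusion annotates $x$ with $\infty$, there is nothing to prove. So whenever it contains a summand $\rceil\Gamma\lceil^\infty$, we assume $\Gamma(x)=0$.

**Sensitivity language.**

- **Cases Var and Sub.** These are immediate.

- **Case Op.** Change the arguments $a_i$ one at a time. By IH, the result moves by at most $\sum_is_i|a_i-a_i'|\le\sum_is_i\Gamma_i(x)\,d$.

- **Case $\multimap$-I.** Take the supremum of IH over the values of the bound variable.

- **Case $\multimap$-E.** For the function $f$ and the argument $a$,
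$$|f(a)-f'(a')|\le|f(a)-f'(a)|+|f'(a)-f'(a')|\le\Gamma_1(x)\,d+s\,\Gamma_2(x)\,d.$$

- **Case Let.** The context and the denotation are those of $(\lambda y\Rightarrow e_2)\,e_1$, so the preceding two cases apply.

- **Case $\multimap^*$-I.** Here $\Gamma(x)=0$, so the two functions agree on all arguments.

- **Case Box-I.** If $\Gamma(x)\ne0$, the denotation overwrites $x$. If $\Gamma(x)=0$, the body does not depend on $x$. Either way the two boxes are equal.

- **Case Box-E.** Replacing the box by its primed version moves the result by at most $\Gamma_1(x)\,d$, by IH. Replacing $\gamma(\vec x)$ by $\gamma'(\vec x)$ moves it by at most $\Gamma(x)\,d$, by the type of the box.

**Privacy language.**

- **Case Return.** Here $\Gamma(x)=0$, so the two point masses are equal.

- **Case $\multimap^*$-E.** Both runs call the same function $f$. Replace its arguments $a_i$ by $a_i'$ from left to right. If $\Gamma_i(x)=0$ then $a_i=a_i'$, and if $p_i=0$ then $f$ ignores argument $i$. In both situations step $i$ changes nothing. Otherwise the cost of $x$ is nonzero, so $|a_i-a_i'|\le d\le1$ and step $i$ satisfies $\preceq_{p_i}$. Chain the steps by (2).

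- **Case Bind.** Either $d\le1$ or both premises give $x$ cost $0$. So IH applies to $e_1$, and to $e_2$ at each common value of $y$. Apply Theorem A.4.

- **Case Gauss.** If $\Delta(x)=0$, the two means are equal. Otherwise the cost is nonzero, so $d\le1$ and the means differ by at most $r$. Apply Theorem A.2.

- **Case Loop.** Both runs start in the same state. If $\Delta(x)=0$, they also use the same kernels. Otherwise the cost is nonzero because $\delta'>0$, so $d\le1$. By IH, the two bodies are related by $\approx_{\epsilon,\delta}$ at every index and state. Apply Theorem A.3. ∎

### Proof of Proposition 3.2

Mark the erased semantics by $\circ$. For an environment $\gamma$, we relate values to erased values by recursion on types. As in relational logics for privacy [5, 19], the relation is lifted from values to distributions.

- At numeric types, $\sim$ is equality.
- Functions of either kind are related if they send related arguments to related results.
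- At $\mathtt{box}[\Gamma]\,\tau$, put $b\sim v$ if $b(\gamma(\vec x))\sim v$ at $\tau$.
- Put $\mu\sim\mu^\circ$ if $\mu(h)=\mu^\circ(h^\circ)$ for all bounded measurable $h,h^\circ$ that agree on related values.

Extending $\gamma$ by a fresh variable does not alter $\sim$ at types formed in the old scope. In a well-scoped derivation we may therefore pass under binders. We show by induction that $[\![e]\!]\gamma\sim[\![e]\!]^\circ\gamma^\circ$ whenever $\gamma(y)\sim\gamma^\circ(y)$ for all $y$.

- Variables, Sub, Let, abstractions, applications, Return and Box-E follow by unfolding the definition of $\sim$.
- Op and Gauss receive equal numeric arguments.
- Box-I follows from $([\![\mathtt{box}\ e]\!]\gamma)(\gamma(\vec x))=[\![e]\!]\gamma$.
- For Bind, let $K$ and $K^\circ$ be the continuations. If $h,h^\circ$ agree on related values, then so do $Kh$ and $K^\circ h^\circ$, by IH for $e_2$. Hence $\mu(Kh)=\mu^\circ(K^\circ h^\circ)$, by IH for $e_1$.
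- Loop is a finite sequence of binds.

With numeric inputs we may take $\gamma^\circ=\gamma$. At a numeric result type, related values are equal. Taking $h^\circ=h$ shows that related distributions are equal too. ∎
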